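# Almost-Linear-Time Features for Real Product Kernels with Factors of Any Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—A product kernel multiplies $d$ inner products of unit vectors, so its feature space holds every interaction among $d$ inputs. We show that every real product kernel has a data-oblivious feature map that costs little more than reading its input and writing its output. Let $n$ count the non-zero entries of the vectors that describe an input. For any fixed $\gamma>0$ and any $m$, our map has $O(m^{1+\gamma})$ coordinates and, given ideal hash functions, takes $O(m^{\gamma}(n+m))$ time. Each unit-norm function in the kernel's Hilbert space is approximated by a linear function of the features, with mean squared error $1/m$ at every input. A signed inner product of features estimates the kernel with the same error. The constants are large, but they depend on neither the number nor the dimension of the factors. Recursive tensor sketching needs about $n+d^2m$ time for this accuracy. In the worst case our time and dimension are optimal up to the factor $m^\gamma$. The method hashes the factors into buckets, combines them by a non-commutative product, and removes the resulting bias by extrapolation.**

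***Keywords*—large-scale learning, random features, tensor sketching**

## I. Learning All Interactions under Time Constraints

Random features turn non-linear function-fitting into linear function-fitting. With about $m$ features one expects mean squared error $1/m$. If each feature is computed separately from an input with $n$ non-zero entries, as with random Fourier features [2], the cost is $nm$. Reading the input and writing the features costs only $n+m$.

Cutkosky and Boahen [1] reached $n+m$ for one kernel. Their Bloom features hash the coordinates and combine them with MAX in place of addition, and they approximate a reproducing kernel Hilbert space (RKHS) that contains all interactions among the inputs. On binary inputs, with ideal hashing, the complemented features have kernel $\prod_j(1-p)^{x_j\vee y_j}$, where $p$ is of order $1/n$. This is a *product kernel*. After normalization it has the form
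$$K(x,y)=\prod_{j=1}^d\langle\psi_j(x_j),\psi_j(y_j)\rangle ,$$
with unit vectors $\psi_j(x_j)\in\mathbb R^D$. Polynomial, all-subsets, $\ell_1$-Laplace and tensor-product spline kernels are also products. We ask whether all such kernels admit the speed of Bloom features.

Existing methods are either restricted to special kernels or slow when $d$ is large. Fastfood [3], as analyzed by Mahabadi, Silwal and Wagner [4], takes near-linear time for radial kernels. TensorSketch [5], [6] handles any product, but its variance grows exponentially with $d$. The recursive sketch of Ahle et al. [7], the best general oblivious method that we know of, performs about $d$ merges of dimension $dm$. Ma and Solomonik [8] optimize the cost of related tensor-network sketches, again with dimension proportional to $d$.

We obtain time $O(m^\gamma(n+m))$ for every real product kernel and every fixed $\gamma>0$, assuming ideal hashing (Theorem A.3). There is no restriction on $d$, on $D$, or on the data.

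Section II describes the method, and Section III gives its consequences. Formal statements and proofs are in the appendix.

## II. Extrapolated Merge Features

As in [1], we want a random map $\phi$, drawn without seeing the data, such that each target $f$ has weights $w$ with $w\cdot\phi(x)\approx f(x)$. Our targets are all functions in the RKHS of $K$. The construction has three parts.

**Merging.** We hash the coordinates into buckets and replace MAX by multiplication of unitary matrices. A binary tree combines the buckets. Its width doubles at each level, so every level has the same cost. A merge makes no error on two inputs that differ in only one of its arguments. Errors therefore arise only where differing coordinates meet, and hashing makes meetings rare at the narrow levels (Lemma A.6).

**Coarsening.** A linear map from unit vectors of $\mathbb R^D$ to unitary matrices needs matrices of size exponential in $D$. This is the main obstacle. We project each factor to constant dimension and renormalize it. That changes each factor of the kernel by a small constant fraction of its distance from $\pm1$ (Lemma A.8). The resulting bias does not shrink as $m$ grows.

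**Extrapolating.** We place the coarse kernel in an analytic family of kernels that can all be computed quickly. An exact identity recovers the true kernel from Taylor coefficients of this family (Lemma A.9). Because the bias is small, only coefficients of order at most a small multiple of $\log m$ matter. They can be read from polylogarithmically many members of the family, with weights of total size $O(m^\gamma)$ (Lemma A.7). Our features concatenate the features of these members.

TABLE I
Time per Input for Mean Squared Error $1/m$ (Logarithms Omitted)

| Method | Kernels | Time |
|---|---|---|
| Bloom [1] | OR and MAX, $p\approx 1/n$ | $n+m$ |
| Fourier [2] | shift-invariant | $nm$ |
| Fastfood [3], [4] | radial on $\mathbb R^d$ | $d+m$ |
| TensorSketch [5], [6] | products | $n+d\,3^dm$ |
| Recursive sketch [7] | products | $n+d^2m$ |
| Theorem A.3 | real products | $m^\gamma(n+m)$ |

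The guarantees in Table I are not identical. The sketch of [7] is linear, uses the ordinary inner product, and also yields subspace embeddings. Our map is non-linear in the tensor $\bigotimes_j\psi_j(x_j)$, and its kernel estimate gives some coordinates a negative sign. Its guarantee holds at each input separately, like Theorem A.4 of [1].

Several ingredients are borrowed. Trees of merges come from [7], and hashing followed by a fast transform comes from [5], [12]. Anticommuting matrices were used to represent inner products by Tsirelson [9], and to reduce variance by Chien, Rasmussen and Sinclair [10]. Quaternion probes for tensor norms appear in [11]. Our extrapolation is related to zero-noise extrapolation [13] and to Barvinok's Taylor truncation method [14]. The passage from kernels to functions follows the ridge-regression view of Bach [15].

## III. Consequences

The results below hold for every fixed $\gamma>0$, in the model of Definition A.1. The constants grow doubly exponentially as $\gamma$ shrinks, so the results are asymptotic, and we report no experiments.

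### A. Real-Valued Inputs

Freedom from $D$ matters even when each $x_j$ is a single number. Suppose $x_j$ takes one of $2^b$ values. The Laplace factor $e^{-|s-t|}$ then has rank $2^b$. It is the normalized inner product of the indicators of $[0,e^{2s}]$ and $[0,e^{2t}]$. Each indicator has at most $b+1$ non-zero coefficients in the Haar basis adapted to the possible endpoints. The same argument covers the spline factor $1+\min(s,t)$ on non-negative numbers, which is not shift-invariant.

For both kernels, an input with $s$ non-zero coordinates takes $O(m^\gamma(sb+m))$ time. For an unnormalized kernel we multiply $\phi(x)$ by $\sqrt{K(x,x)}$, which multiplies the squared error at $x$ by $K(x,x)$.

### B. Tensors

Let $F$ be any real tensor of order $d$. Theorem A.3 gives a summary of $F$ by $O(m^{1+\gamma})$ numbers, apart from the hash functions. For unit vectors $u_1,\dots,u_d$ with $n$ non-zeros in total, the summary estimates $F(u_1,\dots,u_d)$ with mean squared error $\|F\|_F^2/m$. When $d$, $n$ and $m$ are comparable, the evaluation time falls from about $m^3$ with [7] to $O(m^{1+\gamma})$. For general $F$ we prove that the summary exists, but do not bound the time needed to find it.

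### C. Kernel Sums

For kernel density estimation the weights are explicit and can be accumulated in one pass. Additive error $\varepsilon$ costs $O((n+\varepsilon^{-2})\varepsilon^{-2\gamma})$ per update or query, with constant success probability (Corollary A.11). Sampling data points costs about $n\varepsilon^{-2}$ per query. Near-linear query time was asked for in [16] for the Gaussian kernel, and obtained in [4] for radial kernels. We obtain almost-linear time for all real product kernels.

## IV. Conclusions

The tradeoff between time and accuracy that Bloom features achieve for one kernel extends to every real product kernel, at the price of a factor $m^\gamma$. Proposition A.12 shows that this factor is all that can be gained in the worst case. We do not know whether it can be made polylogarithmic, whether the signs in the kernel estimate can be removed, or whether the result holds for complex factors.

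## Appendix

**Definition A.1. Product Kernels** *For $j=1,\dots,d$, let $\mathcal X_j$ be a set with a distinguished element $0$, and let $\psi_j$ map $\mathcal X_j$ to unit vectors of $\mathbb R^D$, where $D\ge2$. For a kernel $\kappa$ on the unit sphere, put*
$$K_\kappa(x,y)=\prod_j\kappa(\psi_j(x_j),\psi_j(y_j)).$$
*The product kernel $K$ is the case $\kappa(u,v)=\langle u,v\rangle$. An input $x$ is given by listing the sparse vectors $\psi_j(x_j)$ and $\psi_j(0)$ for those $j$ with $x_j\ne0$, in increasing order of $j$. Its size $n$ is the number of non-zero entries in this list.*

We count real arithmetic, square roots, sines and cosines at unit cost. Random choices are read at unit cost from fully random tables, that is, from ideal hash functions. We write $|\cdot|$ for Hilbert space norms, $\|\cdot\|$ for RKHS norms, and $\operatorname{avg}$ for uniform averages.

**Definition A.2. Tame Kernels** *Let $R\ge32$ be a power of two. A kernel $\kappa$ on the unit sphere of $\mathbb R^D$ is tame, with rank $r$ and width $R$, if*
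$$\kappa(u,v)=\operatorname*{avg}_{1\le\omega\le R}\ \langle z_\omega(u),z_\omega(v)\rangle\prod_{a=1}^D\cos\big(\theta_\omega(u)u_a-\theta_\omega(v)v_a\big).$$
*Here $z_\omega(u)$ is a unit vector of $\mathbb R^r$ and $\theta_\omega(u)$ is real. Each must be computable in time proportional to the number of non-zeros of $u$, with $r$ treated as a constant.*

**Theorem A.3. Features for Real Product Kernels** *Fix $\gamma\in(0,1]$. For every product kernel $K$ as in Definition A.1 and every $m\ge2$, there are a random map $\phi$ into $\mathbb R^{m'}$ and a fixed diagonal matrix $J$ of signs with the following properties. The implied constants depend only on $\gamma$.*

1. *$m'=O(m^{1+\gamma})$ and $|\phi(x)|^2=O(m^\gamma)$, and $\phi(x)$ is computed in $O(m^\gamma(n+m))$ time.*
2. *For all $x,y$,*
$$\mathbb E\big(\phi(x)^TJ\phi(y)-K(x,y)\big)^2\le 1/m.$$
3. *For every $f$ in the RKHS of $K$ there is a random vector $w$, depending on the random choices in $\phi$, such that $\mathbb E|w|^2\le\|f\|^2$ and, for all $x$,*
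$$\mathbb E\big(w\cdot\phi(x)-f(x)\big)^2\le\|f\|^2/m.$$

*Proof:* We write $K$ as a signed combination of products of tame kernels (Lemma A.7), and then build features for each product (Lemma A.4). It suffices to obtain errors $O(1/m)$, since $m$ can then be multiplied by a constant.

Put $\zeta=\gamma/4$. Lemma A.7 supplies $O(m^\zeta)$ fixed weights $\mu_t$ with $\|\mu\|_1=O(m^\zeta)$. It also supplies random tame kernels $\kappa_t$ of constant rank and width $R=O(m^\zeta)$. With $K_t=K_{\kappa_t}$ and $\mathrm{Err}=K-\sum_t\mu_tK_t$, they satisfy
$$\mathbb E\,\mathrm{Err}(x,y)^2=O(m^{-2})\quad\text{for all }x,y.\tag{1}$$
Let $M\ge R$ be the least power of two for which
$$v:=\frac{2\log_2M}{M}\le\frac1{m(1+\|\mu\|_1)^2}.$$
Then $M=O(m^{1+2\zeta}\log m)$. Given the $\kappa_t$, draw independent maps $\phi_t$ from Lemma A.4, and set
$$\phi(x)=\bigoplus_t\sqrt{|\mu_t|}\,\phi_t(x).$$
Let $J$ have the sign of $\mu_t$ on block $t$. Part 1 follows from Lemma A.4. The error in part 2 is at most $\mathbb E\,\mathrm{Err}(x,y)^2+v\sum_t\mu_t^2=O(1/m)$.

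For part 3, let $\|f\|=1$. First fix a probability distribution $p$ on finitely many inputs. On its support, write $\tilde f_x=\sqrt{p_x}f(x)$, and write $\tilde H_{xy}=\sqrt{p_xp_y}H(x,y)$ for a function $H$ of two inputs. Let $\lambda$ be the Frobenius norm of $\widetilde{\mathrm{Err}}$. By (1), $\mathbb E\lambda=O(1/m)$. Each $K_t$ is positive semidefinite by Lemma A.4, so
$$\tilde f\tilde f^T\preceq\tilde K\preceq T:=\sum_t|\mu_t|\tilde K_t+\lambda I.$$
Hence $\alpha=T^{+}\tilde f$, where $T^+$ is the pseudoinverse, satisfies $T\alpha=\tilde f$ and $\alpha^TT\alpha\le1$. Take $w=\sum_y\sqrt{p_y}\,\alpha_y\phi(y)$. Conditionally on the $\kappa_t$, we have three bounds.

- The mean of $|w|^2$ is $\sum_t|\mu_t|\alpha^T\tilde K_t\alpha\le1$.
- The mean of $\sqrt{p_x}\,w\cdot\phi(x)$ is $\tilde f_x-\lambda\alpha_x$. The squared bias, averaged over $p$, is therefore $\lambda^2|\alpha|^2\le\lambda$.
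- The variance of $w\cdot\phi(x)$ is at most $v\sum_t\mu_t^2\alpha^T\tilde K_t\alpha\le v\|\mu\|_1\le1/m$.

Write $\mathcal L_x(w)=\mathbb E(w\cdot\phi(x)-f(x))^2$. We have shown that every $p$ has a $w$ with $\mathbb E|w|^2\le1$ and $\sum_xp_x\mathcal L_x(w)\le C/m$, where $C$ depends only on $\gamma$.

The random vectors with $\mathbb E|w|^2\le1$ form a weakly compact convex set. Each $\mathcal L_x$ is convex and norm-continuous, hence weakly lower semicontinuous. By the minimax theorem [17], every finite set of inputs has a single such $w$ with $\mathcal L_x(w)\le C/m$ throughout that set. Compactness then gives one $w$ for all inputs. ∎

**Lemma A.4. Features for Tame Kernels** *Let $\kappa$ be tame with constant rank $r$ and width $R$, and let $M\ge R$ be a power of two. There is a random map $\phi$ to real unit vectors of dimension $O(M)$, computable in $(nR+M)(\log M)^{O(1)}$ time, with $\mathbb E\,\phi(x)\cdot\phi(y)=K_\kappa(x,y)$. For every finite sum $f=\sum_ya_yK_\kappa(\cdot,y)$, the vector $w=\sum_ya_y\phi(y)$ satisfies*
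$$\mathbb E\big(w\cdot\phi(x)-f(x)\big)^2\le\frac{2\log_2M}{M}\|f\|^2 ,$$
*where $\|f\|$ is the norm in the RKHS of $K_\kappa$.*

*Proof:* We use the merge tree $\Pi$ of Definition A.5, with $M=2^LR$, and its error bound, Lemma A.6.

Choose pairwise anticommuting Pauli matrices $\Gamma_1,\dots,\Gamma_r$ of size $2^r$, and put $\Gamma(z)=\sum_az_a\Gamma_a$. For real unit vectors $z,z'$, the matrix $\Gamma(z)$ is Hermitian and unitary, and $\tau(\Gamma(z)\Gamma(z'))=\langle z,z'\rangle$. Here $\tau$ is the normalized trace.

Let $u=\psi_j(x_j)$, $o=\psi_j(0)$ and $p_{j\omega}=\theta_\omega(u)u-\theta_\omega(o)o$. For signs $\sigma\in\{\pm1\}^{d\times D}$, define a unitary element of $\mathcal A_R$ by
$$U_j(x,\sigma)_\omega=\Gamma(z_\omega(o))\,\Gamma(z_\omega(u))\,\exp\Big(\mathrm i\sum_a\sigma_{ja}p_{j\omega a}\Big).$$
It is the identity when $x_j=0$. Put $\Psi_x(\sigma)=\bigotimes_jU_j(x,\sigma)$. For uniform $\sigma$ we have $\mathbb E_\sigma\langle\Psi_x(\sigma),\Psi_y(\sigma)\rangle=K_\kappa(x,y)$.

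Draw independent uniform affine functions $\ell_{ja}:\mathbb F_2^{\log_2M}\to\mathbb F_2$, and let $\sigma^{(i)}_{ja}=(-1)^{\ell_{ja}(i)}$. The $M$ arrays $\sigma^{(i)}$ are uniform and pairwise independent. Define
$$\phi(x)_i=\big(\Pi\,\Psi_x(\sigma^{(i)})\big)_i .$$
This is a unitary element of $\mathcal A_M$. The kernel estimate is unbiased because $\mathbb E\,\Pi^*\Pi=I$.

For the error, let $F(\sigma)=\sum_ya_y\Psi_y(\sigma)$. Then $\mathbb E_\sigma|F(\sigma)|^2=\|f\|^2$ and $\mathbb E_\sigma\langle F(\sigma),\Psi_x(\sigma)\rangle=f(x)$. Given $\Pi$, the number $\langle w,\phi(x)\rangle$ is an average of $M$ pairwise independent terms, and the $i$th has squared modulus at most $\tau(w_i^*w_i)$. Its expected conditional variance is thus at most $\|f\|^2/M$.

Its conditional mean is $\mathbb E_\sigma\langle\Pi F(\sigma),\Pi\Psi_x(\sigma)\rangle$. By Jensen's inequality and Lemma A.6, this differs from $f(x)$ by at most $2(L+1)\|f\|^2/M$ in mean square. The bound follows since $2L+3\le2\log_2M$. To get real features we use the real part of the inner product, which cannot increase the error.

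For the time, recall that output $i$ of the tree uses only entry $\omega_j(i)$ of $U_j$, where $\omega_j$ is affine. So $\phi(x)_i$ is the output computed without phases, multiplied by $e^{\mathrm i\Theta(i)}$, where
$$\Theta(i)=\sum_{j,a}(-1)^{\ell_{ja}(i)}\,p_{j,\omega_j(i),a}.$$
Without phases the tree takes $O(nR+M\log M)$ matrix products, because identity inputs can be skipped.

At most $n$ pairs $(j,a)$ contribute to $\Theta$. For each, expand $\omega\mapsto p_{j\omega a}$ in the $R$ Walsh characters. As $\omega_j$ and $\ell_{ja}$ are affine, each term becomes a multiple of one Walsh character of $i$. We accumulate these at most $nR$ coefficients and apply one Walsh–Hadamard transform of length $M$. Each index computation takes $(\log M)^{O(1)}$ time. ∎

**Definition A.5. Merge Tree** *Let $N=2^r$ and $\tau=\operatorname{tr}/N$. For a power of two $R$, let $\mathcal A_R$ be the space of $R$-tuples of complex $N\times N$ matrices, indexed by $\mathbb F_2^{\log_2R}$, with $\langle A,B\rangle=\operatorname{avg}_i\tau(A_i^*B_i)$. A tuple is unitary if all its entries are. A merge of width $R$ is the bilinear map*
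$$(A\star B)_i=A_i\,g_i\,B_{\pi(i)}\,g_i .$$
*Here $\pi$ is a uniform affine bijection, and the $g_i$ are uniform among the $N^2$ Hermitian Pauli matrices. All these choices are independent, and each merge makes its own.*

*Given $U_1,\dots,U_d\in\mathcal A_R$, hash the coordinates independently and uniformly to the $2^L$ leaves, called buckets, of a complete binary tree. Each bucket starts from the identity tuple $A$ and replaces $A$ by $A\star U_j$ for its coordinates $j$ in increasing order. A node of height $l\ge1$ doubles the length of each child's tuple by adding an ignored index bit, and merges the two at width $R_l=2^lR$. The root's tuple is multilinear in the $U_j$. It defines a linear map $\Pi:\mathcal A_R^{\otimes d}\to\mathcal A_M$, where $M=2^LR$.*

Merges preserve unitarity, and $A\star I=A$. Output entry $i$ uses exactly one entry $\omega_j(i)$ of each $U_j$. The map $\omega_j$ is a composition of affine maps, so it is affine.

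**Lemma A.6. Error of the Merge Tree** *Let $R\ge32$. Then $\mathbb E\,\Pi^*\Pi=I$. For $u=\bigotimes_jU_j$ with all $U_j$ unitary, and for every $F\in\mathcal A_R^{\otimes d}$,*
$$\mathbb E\big|\langle\Pi F,\Pi u\rangle-\langle F,u\rangle\big|^2\le\frac{2(L+1)}{M}|F|^2 .$$

*Proof:* We first analyze one merge, then a tree with fixed buckets, and then average over the buckets.

*One merge.* The Pauli matrices $P$ are an orthonormal basis for $\tau$. They satisfy $gPg=\chi_P(g)P$, where the signs $\chi_P$ are orthonormal functions of a uniform Pauli matrix $g$, and $\chi_I=1$.

Let $T(A\otimes B)=A\star B$ be a merge of width $W$. Put $X_i=A_i^*A_i'$ and $Y_i=B_i'B_i^*$, with Pauli coefficients $X_i^P$ and $Y_i^P$. Then
$$\langle A\star B,A'\star B'\rangle=\operatorname*{avg}_i\tau(g_iX_ig_iY_{\pi(i)})=\operatorname*{avg}_i\sum_P\chi_P(g_i)X_i^PY^P_{\pi(i)}.\tag{2}$$
The mean is $\langle A,A'\rangle\langle B,B'\rangle$. So $\mathbb E\,T^*T=I$, and $\mathbb E\,\Pi^*\Pi=I$ follows by induction for every assignment of buckets.

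Now let $A,B$ be unitary, and write $T^*T(A\otimes B)=A\otimes B+\nu$, so that $\mathbb E\nu=0$. If $A'=A$ or $B'=B$, then (2) is not random. Hence $\nu\in A^\perp\otimes B^\perp$.

The maps $A'\mapsto X$ and $B'\mapsto Y$ are isometries. Apply them to some $Z\in A^\perp\otimes B^\perp$, and call the resulting coefficients $Z_{ii'}^{PP'}$. By linearity, (2) gives
$$\langle\nu,Z\rangle=\sum_P\operatorname*{avg}_i\chi_P(g_i)Z^{PP}_{i,\pi(i)}.$$
The terms for different $P$ are uncorrelated. A term with $P\ne I$ has second moment $\frac1W\operatorname{avg}_{i,i'}|Z^{PP}_{ii'}|^2$. For $P=I$, the array $Z^{II}$ has zero row and column sums, and $\pi$ sends two distinct indices to a uniform pair of distinct indices. As in [18], this term has second moment
$$\Big(\frac1W+\frac1{W(W-1)}\Big)\operatorname*{avg}_{i,i'}|Z^{II}_{ii'}|^2=\frac1{W-1}\operatorname*{avg}_{i,i'}|Z^{II}_{ii'}|^2 .$$
So $\mathbb E\,\nu\nu^*$ is at most $1/(W-1)$ times the projection onto $A^\perp\otimes B^\perp$.

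*Fixed buckets.* For each intermediate result $c$, let $\Pi_c$ be its linear map and $u_c$ the tensor product of its inputs. Put
$$\xi_c=\Pi_c^*\Pi_cu_c,\qquad\Sigma_c=\mathbb E\,\xi_c\xi_c^*,\qquad Q_c=I-u_cu_c^* .$$
Since $\mathbb E\xi_c=u_c$, we have
$$0\preceq\mathbb E(\Pi_c^*\Pi_c-\xi_c\xi_c^*)=I-\Sigma_c\preceq Q_c .$$
Doubling is an isometry and changes none of these quantities. If $c$ merges $a$ and $b$ at width $W$, then $\xi_c=\xi_a\otimes\xi_b+(\Pi_a\otimes\Pi_b)^*\nu$. By independence,
$$\Sigma_c\preceq\Sigma_a\otimes\Sigma_b+\frac{Q_a\otimes Q_b}{W-1}.$$

For a set $S$ of coordinates, let $\Lambda_S$ project onto $U_j^\perp$ in each factor $j\in S$, and onto $U_j$ in the other factors. These projections are mutually orthogonal and sum to $I$. By induction, $\Sigma_c\preceq\sum_Se_c(S)\Lambda_S$. Here $e_c(\emptyset)=1$, a single input $j$ has $e_j(\{j\})=0$, and
$$e_c(S)=e_a(S_a)\,e_b(S_b)+\frac{\mathbf 1[S_a\neq\emptyset\text{ and }S_b\ne\emptyset]}{W-1},$$
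where $S_a$ and $S_b$ are the parts of $S$ in $a$ and $b$. The number $e_c(S)$ depends only on where the elements of $S$ are hashed. It vanishes when $|S|=1$. At a bucket it is at most $1/(R-1)$ for every non-empty $S$.

*Random buckets.* Let $c$ have height $l$, and hash a set $S$ uniformly to the buckets below $c$. Let $\beta_l$ be the largest mean of $e_c(S)$ over non-empty $S$. A set with at least two elements falls entirely on one side with probability at most $1/2$. Hence
$$\beta_0\le\frac2R,\qquad\beta_l\le\frac{\beta_{l-1}}2+\beta_{l-1}^2+\frac1{R_l-1}.$$
If $\beta_{l-1}\le2l/R_{l-1}$, then
$$R_l\beta_l\le2l+\frac{16\,l^2}{2^lR}+\frac{64}{63}\le2l+\frac{18}{32}+\frac{64}{63}\le2(l+1).$$
So $\beta_L\le2(L+1)/M$. Since $\Lambda_\emptyset=uu^*$, the covariance of $\Pi^*\Pi u$ is at most $\beta_LI$. ∎

**Lemma A.7. Extrapolation** *Fix $\zeta\in(0,1]$. For every $m\ge2$ there are $O(m^\zeta)$ real weights $\mu_t$, depending only on $m$ and $\zeta$, with $\|\mu\|_1=O(m^\zeta)$. There are also random tame kernels $\kappa_t$, of rank $O(1)$ and common width $O(m^\zeta)$, such that for all $x,y$,*
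$$\mathbb E\Big(K(x,y)-\sum_t\mu_tK_{\kappa_t}(x,y)\Big)^2=O(m^{-2}).$$
*The implied constants depend only on $\zeta$.*

*Proof:* We mix the coarse kernel of Lemma A.8 with the probes of Lemma A.9. We then express $K$ through Taylor coefficients of the mixture, and read these from a grid by Lemma A.10.

*The family.* Let $\rho\ge16$ be an integer, to be chosen in terms of $\zeta$. Put
$$r=324\cdot4^\rho,\qquad\eta=\frac9{\sqrt r}=2^{-\rho-1},\qquad A=\Big\lceil\frac{2\log_2m}\rho\Big\rceil,\qquad q=\rho A .$$
Thus $2^{-q}\le m^{-2}$. Let $B$ be the least power of two that is at least $m^{32/\rho}$.

For $b\le B$, draw independent standard Gaussian matrices $G_b$ of size $r\times D$ and $G_b'$ of size $\rho\times D$. Write $\widehat{y}=y/|y|$, and let $\widehat 0$ be any fixed unit vector. Define
$$k_0(u,v)=\operatorname*{avg}_b\langle\widehat{G_bu},\widehat{G_bv}\rangle .$$
For $1\le\nu\le V$, let $k_\nu(u,v;h)$ be the $\nu$th probe of Lemma A.9, with $z=\widehat{G'_bu}$ and $z'=\widehat{G'_bv}$, averaged over $b$. For $t=(s_1,\dots,s_V,h)$, put
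$$\kappa_t=k_0+\sum_{\nu=1}^Vs_\nu\big(k_\nu(h)-k_0\big).$$
There are $\ell=V+1\le3\rho^4$ parameters.

Let $\delta$ be the largest power of two with $V\delta(4C_1+1)\le1/2$, where $C_1$ is the absolute constant of Lemma A.9. Let $Q$ be the least power of two that is at least $2q^2$. We use the points $t$ of the grid $\mathcal G^\ell$ in Lemma A.10. Their number is polylogarithmic in $m$.

At a grid point, $\kappa_t$ is a convex combination of $k_0$ and the $k_\nu$, with weights that are multiples of $\delta/(2Q)$. Since $r\ge\rho^3$, it is tame with rank $r$ and width $2QB/\delta=O(m^{32/\rho}\log^2m)$.

*A good event.* Fix $x,y$. A superscript $j$ denotes evaluation at $(\psi_j(x_j),\psi_j(y_j))$. Let $k^j$ be the true inner product, and put $\Delta_j=1-|k^j|$ and $\Delta=\sum_j\Delta_j$. Lemma A.8 gives variables $X_{jb}$ for $G_b$ and $X'_{jb}$ for $G_b'$. Call the outcome good if
$$\operatorname*{avg}_b\sum_j\Delta_jX_{jb}\le\eta\Delta\quad\text{and}\quad\operatorname*{avg}_b\sum_j\Delta_jX'_{jb}\le3\Delta .$$
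This is automatic if $\Delta=0$. Otherwise divide by $\Delta$. The inner sums are then independent over $b$, with means at most $8/\sqrt r$ and $2$. By Minkowski's inequality, their moments of order $\rho/4$ are bounded in terms of $\rho$ alone. The Marcinkiewicz–Zygmund and Markov inequalities show that the outcome is bad with probability $O(B^{-\rho/8})=O(m^{-4})$.

On a good outcome, Lemmas A.8 and A.9 give, for complex $|h|\le1/2$,
$$\sum_j|k_0^j-k^j|\le\eta\Delta,\qquad\sum_j|k_\nu^j(h)-k^j|\le4C_1\Delta.\tag{3}$$
We combine (3) with the elementary bound
$$\Big|\prod_j(k^j+e_j)\Big|\le\exp\Big(-\Delta+\sum_j|e_j|\Big).\tag{4}$$
Let $P(t)=K_{\kappa_t}(x,y)$. If every coordinate of $t$ has modulus at most $\delta$, then
$$\sum_j|\kappa_t^j-k^j|\le\big(\eta+V\delta(4C_1+\eta)\big)\Delta\le\Delta .$$
So $P$ is analytic near this polydisc and bounded by $1$ on it.

Next let
$$g(\lambda)=\prod_j\big(k_0^j+\lambda(k^j-k_0^j)\big)=\sum_ag_a\lambda^a .$$
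By (3) and (4), $|g(\lambda)|\le1$ when $|1-\lambda|\le1/\eta$, and in particular when $|\lambda|\le2^\rho$. Cauchy's estimate gives $|g_a|\le2^{-\rho a}$. Since $g(1)=K(x,y)$,
$$\Big|K(x,y)-\sum_{a\le A}g_a\Big|\le2^{-q}\le m^{-2}.\tag{5}$$

*Taylor coefficients.* The polynomials $p_\nu$ of Lemma A.9 satisfy
$$\sum_\nu p_\nu(h)\big(k^j_\nu(h)-k^j_0\big)=h^2(k^j-k_0^j)+O(h^3).$$
Let $P_a(s,h)$ be the part of $P$ that is homogeneous of degree $a$ in $s$. Substituting $s_\nu=p_\nu(h)$ gives, as power series in $h$,
$$P_a(p(h),h)=\sum_{|S|=a}\ \prod_{j\in S}\big(h^2(k^j-k_0^j)+O(h^3)\big)\prod_{j\notin S}k_0^j=h^{2a}g_a+O(h^{2a+1}).$$
Compare coefficients of $h^{2a}$. This expresses $g_a$ as a linear combination of Taylor coefficients of $P$ of total order at most $3a$. The weights depend only on the $p_\nu$, and their absolute values sum to at most $(9\rho^2)^a$.

*The weights.* In $\sum_{a\le A}g_a$, replace each Taylor coefficient $[t^\alpha]P$ by its grid formula from Lemma A.10. That lemma applies because $|\alpha|\le3A\le q$. The result is $\sum_t\mu_tP(t)$, with weights depending only on $m$ and $\rho$. Using $q=\rho A$ and $(A/\ell)^{i}/i!\le e^{A/\ell}$, we get
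$$\|\mu^\alpha\|_1\le2^\ell\,(8\rho^2\ell^2/\delta)^{3A}e^A .$$
Both $\ell$ and $1/\delta$ are at most an absolute constant times $\rho^4$. Hence, for an absolute constant $C_2$,
$$\|\mu\|_1\le\sum_{a\le A}(9\rho^2)^a\max_{|\alpha|\le3A}\|\mu^\alpha\|_1\le2^\ell\rho^{C_2A}=O\big(m^{2C_2(\log_2\rho)/\rho}\big).\tag{6}$$
Choose $\rho$ so that this exponent and $32/\rho$ are both less than $\zeta$.

On a good outcome, (5), (6) and Lemma A.10 bound the error by $O(m^{\zeta-2})$. On a bad outcome it is at most $1+\|\mu\|_1$, because tame kernels are bounded by $1$. The mean squared error is therefore $O(m^{2\zeta-4})=O(m^{-2})$. ∎

**Lemma A.8. Coarse Kernel** *Let $G$ be a standard Gaussian $r\times D$ matrix with $r\ge9$. Let $u,v$ be unit vectors and $k=\langle u,v\rangle$. Almost surely,*
$$\big|\langle\widehat{Gu},\widehat{Gv}\rangle-k\big|\le(1-|k|)X ,$$
*where the law of $X\ge0$ depends only on $r$. Moreover $\mathbb EX\le8/\sqrt r$, and $\mathbb EX^p<\infty$ for $0<p<(r-1)/2$.*

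*Proof:* Replacing $v$ by $-v$, we may assume $k\ge0$. Restrict $G$ to a plane containing $u$ and $v$. Let $\lambda_1\ge\lambda_2$ be its squared singular values there, and put $X=\lambda_1/\lambda_2-1$.

When a unit vector $e$ turns at unit speed in the plane, $Ge$ turns at speed $\sqrt{\lambda_1\lambda_2}/|Ge|^2$. So the angle between $u$ and $v$ changes by a factor of at most $\sqrt{\lambda_1/\lambda_2}$ in either direction. On $(0,\pi]$, the function $1-\cos\alpha$ increases and $(1-\cos\alpha)/\alpha^2$ decreases. Hence $1-k$ changes by a factor of at most $\lambda_1/\lambda_2$, which proves the inequality.

The Wishart density of $(\lambda_1,\lambda_2)$ is proportional to $(\lambda_1\lambda_2)^{(r-3)/2}(\lambda_1-\lambda_2)e^{-(\lambda_1+\lambda_2)/2}$ [19]. Put $y=(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$. A change of variables gives $\mathbb P(1-y^2\le a)=a^{(r-1)/2}$ for $a\in[0,1]$. Since $X=2y/(1-y)\le4y/(1-y^2)$, the stated moments are finite. By Cauchy–Schwarz,
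$$\mathbb EX\le4\sqrt{\frac2{r+1}\cdot\frac{r-1}{r-5}}\le\frac8{\sqrt r}.\qquad∎$$

**Lemma A.9. Probes** *Let $\rho\ge3$. Let $\mathcal E\subset\mathbb R^\rho$ consist of the standard basis vectors $e_i$ and the vectors $(e_i\pm e_{i'})/\sqrt2$ for $i<i'$. For unit vectors $u,v\in\mathbb R^D$ and $z,z'\in\mathbb R^\rho$, put $k=\langle u,v\rangle$, $c=\langle z,z'\rangle$, and*
$$W_e(h)=\frac{c+h(e\cdot z)(e\cdot z')}{\sqrt{1+h(e\cdot z)^2}\sqrt{1+h(e\cdot z')^2}},$$
$$\Phi_e(h)=\prod_a\cos\Big(\sqrt h\,\big((e\cdot z)u_a-(e\cdot z')v_a\big)\Big).$$
*The probes $\varphi_1,\dots,\varphi_V$, where $V\le2\rho^4$, are $c^3$ and the products $W_e\Phi_{e'}$ for $e,e'\in\mathcal E\cup\{0\}$. They are analytic in $|h|<1$ and have the following properties.*

1. *For real $h\ge0$, each has the form of one term in Definition A.2, with rank at most $\rho^3$.*
2. *There is an absolute constant $C_1$ such that, if $X\ge 0$ and $|c-k|\le(1-|k|)X$, then for all complex $|h|\le1/2$,*
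$$|\varphi_\nu(h)-k|\le C_1(1-|k|)(1+X).$$
3. *There are real polynomials $p_\nu$, depending only on $\rho$, whose coefficients have total absolute value at most $9\rho^2$, such that*
$$\sum_\nu p_\nu(h)=h^2,\qquad\sum_\nu p_\nu(h)\varphi_\nu(h)=h^2k+O(h^3).$$

*Proof:* Let
$$Y(z)=\frac{(z,\sqrt h\,e\cdot z)}{\sqrt{1+h(e\cdot z)^2}}.$$
Then $\sum_iY_i(z)^2=1$ and $W_e=\sum_iY_i(z)Y_i(z')$. Also $c^3=\langle z^{\otimes3},z'^{\otimes3}\rangle$. This gives part 1, with $\theta=\sqrt h\,e'\cdot z$ or $\theta=0$.

For part 2, replacing $(v,z')$ by $(-v,-z')$ negates $k$, $c$ and every probe. So assume $k\ge0$. Then $|u-v|^2$ and $|z-z'|^2$ are both at most $2(1-k)(1+X)$.

For $|h|\le1/2$, the map $Y$ is Lipschitz on the unit ball with an absolute constant. Hence
$$1-W_e=\tfrac12\sum_i\big(Y_i(z)-Y_i(z')\big)^2=O(|z-z'|^2).$$
The vector $y=(e\cdot z)u-(e\cdot z')v$ has $|y|\le\min(2,|z-z'|+|u-v|)$. Comparing power series,
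$$|\Phi_e-1|\le\prod_a\cosh(y_a/\sqrt2)-1\le e^{|y|^2/4}-1\le|y|^2/2 .$$
Finally $|W_e|\le3$ and $|1-c^3|\le3(1-c)$. So each probe is within $O((1-k)(1+X))$ of $1$, and hence of $k$.

For part 3, put $S=zz^T+z'z'^T$ and $Z=(zz'^T+z'z^T)/2$. Let $H_1=Z-\frac c2S$ and $H_2=S-2kZ$. Expanding at $h=0$ gives
$$W_e=c+h\,e^TH_1e+O(h^2),\qquad\Phi_e=1-\tfrac h2\,e^TH_2e+O(h^2).$$
We have $\operatorname{tr}S^2=2+2c^2$, $\operatorname{tr}SZ=2c$ and $\operatorname{tr}Z^2=(1+c^2)/2$. Hence $\operatorname{tr}H_1H_2=(c-k)(1-c^2)$. Also $\operatorname{tr}H_2=2-2kc$. Together these give
$$k=2c-c^3-\tfrac c2\operatorname{tr}H_2-\operatorname{tr}H_1H_2 ,\tag{7}$$
whatever the unit vectors $z,z'$ may be.

Each entry of a symmetric matrix $H$ is either one value $e^THe$ or half the difference of two such values, with $e\in\mathcal E$. So there are fixed numbers $\alpha_{ee'}$, with $\sum|\alpha_{ee'}|\le\rho^2$, such that
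$$\operatorname{tr}H_1H_2=\sum_{e,e'}\alpha_{ee'}(e^TH_1e)(e'^TH_2e').$$
By (7),
$$h^2(2c-c^3)+h\sum_{i=1}^\rho c\,(\Phi_{e_i}-1)+2\sum_{e,e'}\alpha_{ee'}(W_e-c)(\Phi_{e'}-1)=h^2k+O(h^3).$$
Since $W_0=c$ and $\Phi_0=1$, the left side expands as $\sum_\nu p_\nu\varphi_\nu$. The $p_\nu$ sum to $h^2$, and their coefficients have total absolute value at most $3+2\rho+8\rho^2\le9\rho^2$. ∎

**Lemma A.10. Taylor Coefficients from a Grid** *Let $\delta>0$, let $\ell,q\ge1$ and $Q\ge2q^2$ be integers, and put $\mathcal G=\{i\delta/(2Q):0\le i\le Q\}$. For each $\alpha\in\{0,\dots,q\}^\ell$ there are real weights $\mu^\alpha$ on $\mathcal G^\ell$ with*
$$\|\mu^\alpha\|_1\le2^\ell\prod_\nu\frac{(8q^2/\delta)^{\alpha_\nu}}{(2\alpha_\nu)!}$$
*and the following property. If $P$ is analytic near the closed polydisc of radius $\delta$ and bounded by $1$ on it, then*
$$\Big|[t^\alpha]P-\sum_t\mu^\alpha_tP(t)\Big|\le\ell\,2^{\ell-q}\|\mu^\alpha\|_1 .$$

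*Proof:* Let $p$ be a real polynomial of degree at most $q$, and let $\|p\|_\infty$ be its maximum modulus on $[0,\delta/2]$. The Markov brothers' inequality [20] states that, for $a\le q$,
$$\|p^{(a)}\|_\infty\le(4/\delta)^a\prod_{i=0}^{a-1}\frac{q^2-i^2}{2i+1}\,\|p\|_\infty .$$
Every point of the interval lies within $\delta/(4Q)$ of $\mathcal G$, so the case $a=1$ gives $\|p\|_\infty\le2\max_{\mathcal G}|p|$. The general case then gives
$$\big|[t^a]p\big|\le2\,\frac{(8q^2/\delta)^a}{(2a)!}\max_{\mathcal G}|p| .$$
By the Hahn–Banach theorem, the functional $p\mapsto[t^a]p$ is represented by weights on $\mathcal G$ whose $\ell_1$ norm is at most this constant. Let $\mu^\alpha$ be the tensor product of these weights. It is exact for polynomials of degree at most $q$ in each variable.

Cauchy's estimate gives $|[t^\beta]P|\le\delta^{-|\beta|}$. On $[0,\delta/2]^\ell$, the Taylor terms with some $\beta_\nu>q$ therefore sum to at most $\ell\,2^{\ell-q}$ in absolute value. ∎

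**Corollary A.11. Kernel Sums** *Fix $\gamma\in(0,1]$, and let $K$ be as in Definition A.1. Let $0<\varepsilon\le1$ and $f=\sum_ia_iK(\cdot,y_i)$ with $\sum_i|a_i|\le1$. There is a one-pass summary of $O(\varepsilon^{-2-2\gamma})$ numbers, apart from the hash functions, that returns $f(x)\pm\varepsilon$ with probability at least $3/4$ for each $x$. Inserting or querying a point of size $n$ takes $O((n+\varepsilon^{-2})\varepsilon^{-2\gamma})$ time.*

*Proof:* Take $m=4/\varepsilon^2$ and store $w=J\sum_ia_i\phi(y_i)$. By Theorem A.3(2) and Minkowski's inequality, $\mathbb E(w\cdot\phi(x)-f(x))^2\le\varepsilon^2/4$. Apply Markov's inequality. ∎

**Proposition A.12. Lower Bounds** *Let $m\ge16$ and $3^d\ge m$. Consider the product kernel $K(x,y)=\mathbf 1[x=y]$ on $\{0,1,2\}^d$. Any random map satisfying Theorem A.3(3) has dimension $m'\ge m/16$. On some input of size $n=2d$ it reads $\Omega(n)$ entries in expectation.*

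*Proof:* The first claim is the standard trace bound on rank, as in [21], [4]. Let $T=3^d$, let $w_y$ be the weights for $K(\cdot,y)$, and put $H_{xy}=w_y\cdot\phi(x)$. Then $\mathbb E\operatorname{tr}H\ge T/2$, and
$$(\mathbb E\|H\|_F^2)^{1/2}\le\sqrt T+T/\sqrt m\le2T/\sqrt m .$$
Since $H$ has rank at most $m'$, we have $\operatorname{tr}H\le\sqrt{m'}\,\|H\|_F$. Hence $m'\ge m/16$.

For the second claim, let $y=(1,\dots,1)$. Testing whether $w_y\cdot\phi(x)>1/2$ decides whether $x=y$ with error probability at most $1/4$. In particular, it distinguishes $y$ from each input obtained by changing one coordinate to $2$. On input $y$, every coordinate must therefore be read with probability at least $1/2$. ∎
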